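# Robust Rumor Source Detection on High-Girth Regular Expanders: A Sharp Spectral Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On the $\delta$-regular tree, the optimal probability of finding the source of a susceptible-infectious rumor from $k$ independent snapshots of $n$ nodes tends to a known constant $\phi_k(\delta)$. We prove that this constant is also the optimum, for a uniformly distributed source, on every $\delta$-regular graph with $\delta\ge3$, second eigenvalue at most $0.7617\,\delta$, girth at least $C\ln\ln n$ and at least $n(\ln n)^C$ nodes. A near-linear time detector attains it from every source, even if an adversary falsifies $o(n)$ node states in each snapshot. For such robust detection from every source, the eigenvalue constant $0.7617\ldots$ and the order $\ln\ln n$ of the girth are best possible. Beyond either one, there are graphs of large degree on which no fixed number of snapshots gives a nonvanishing guarantee. We also construct expanders of logarithmic girth that hide polynomially many sources from polynomially many error-free snapshots.

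**Keywords:** expander graphs, inference algorithms, multiple observations, robust detection, rumor spreading

## 1. INTRODUCTION

Exact results on rumor source detection are mostly proved on trees, and are applied to other networks because those networks look like trees locally. This reasoning has a gap. A large snapshot contains many cycles, and the region around the source is completely infected. The snapshot therefore does not show who infected whom, and the subtree sizes that tree detectors need are unavailable.

Wang, Dong, Zhang and Tan [1] computed the detection probability with $k$ independent observations on regular trees. They found that two observations give reliable detection as the degree grows, and they asked for exact detectability results on general graphs. Outliers were another of their open issues. We address both questions for regular graphs of large girth. Local tree structure turns out to be insufficient, even together with expansion. Robust detection is guaranteed exactly up to an explicit threshold in the second eigenvalue.

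### 1.1 Related Works

Shah and Zaman introduced rumor centrality [2], and extended its analysis to random trees and to the tree-like stage of spreading on sparse random graphs [3]. Khim and Loh [4] gave confidence sets on regular trees. Rácz and Richey [5] studied multiple observations of adaptive diffusions, also on regular trees. Beyond trees, Zhu and Ying [6] treated independent cascades on Erdős–Rényi graphs, and Goenka, Keevash and Przybyłowski [7] located the source of a random walk on transitive graphs. A recent survey is [8]. We know of no earlier determination of the optimal detection probability on deterministic expanders for snapshots that contain cycles.

Several of our tools come from elsewhere. The function $H$ that defines the threshold is from the entropy inequality of Gouëzel, Mathéus and Maucourant [9], and Lemma 1 adapts their argument, which builds on work of Ledrappier. Comparing non-backtracking and simple random walks is a standard step for percolation on high-girth graphs [10]. Lemma 2 uses the spine change of measure for branching processes [11]. Planting a gadget in a high-girth expander, as in Lemma 3, is also an established technique; see [12].

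### 1.2 Our Contributions

(1) We show that the tree value $\phi_k(\delta)$ is the exact asymptotic optimum on all regular graphs that satisfy an explicit eigenvalue bound and have girth at least $C\ln\ln n$. The snapshots may cover all but a polylogarithmic factor of the network.

(2) We give a detector that attains this value in time $n(\ln n)^{O(1)}$ and tolerates $o(n)$ adversarial errors. It recovers the branch sizes of the hidden transmission tree without reconstructing that tree.

(3) For detection from every source under such errors, we show that the eigenvalue bound is sharp as $\delta\to\infty$, and that the order of the girth bound is sharp for large $\delta$. Without errors, we show that expansion and logarithmic girth still do not guarantee detection.

### 1.3 Organization

Section 2 gives the model. Sections 3 and 4 state the positive and negative results, and Section 5 describes the detector. The theorems are proved in Section 6 and the lemmas in the appendix. Section 7 concludes.

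## 2. MODEL AND PRELIMINARIES

**Table 1: Key Terms and Symbols**

| Symbol | Definition |
|---|---|
| $\delta,\ q,\ \gamma$ | node degree, $q=\delta-1$, $\gamma=\delta-2$ |
| $N,\ g$ | number of nodes and girth of $G$ |
| $\lambda(G)$ | second largest adjacency eigenvalue |
| $\Vert X\Vert$ | adjacency operator norm of a graph $X$ |
| $n,\ k$ | size and number of snapshots |
| $B(v,R)$ | ball of radius $R$ around $v$ |
| $P_{\rm c}(s)$ | correct detection probability when the source is $s$ |

### 2.1 Spreading and Observation Model

The network $G$ is a known, finite, connected $\delta$-regular graph with $\delta\ge3$. A rumor starts at a node $s$ and crosses each edge after an independent exponential delay of rate one. Infected nodes stay infected. A *snapshot* is the set of the first $n$ infected nodes. The detector is given $n$ and the snapshots of $k$ independent spreadings from $s$.

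An *observation with at most $m$ errors* is a node set whose symmetric difference with the snapshot has size at most $m$. The errors may be chosen by an adversary who sees the source and all the delays.

### 2.2 The Tree Benchmark

On the $\delta$-regular tree, the fractions of infected nodes in the $\delta$ branches at the source converge almost surely to a Dirichlet$(1/\gamma,\dots,1/\gamma)$ vector. The maximum likelihood (ML) detector maximizes the product of the $k$ rumor centralities. As $n\to\infty$, its correct detection probability tends to

$$\phi_k(\delta)=1-\delta\,\mathbf P\Big(\prod_{i=1}^kX_i>\prod_{i=1}^k(1-X_i)\Big),$$

where the $X_i$ are independent Beta$(1/\gamma,q/\gamma)$ variables. See [1, Theorem 4], and [3] for $k=1$. As $\delta\to\infty$, $\phi_1(\delta)\to1-\ln2$ and $\phi_2(\delta)\to1$.

### 2.3 The Spectral Threshold

For $0<\rho\le1$, put

$$H(\rho)=x\ln\frac{1+x}{1-x},\qquad x=\sqrt{1-\rho^2}.$$

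This function decreases from $\infty$ to $0$. Define $\rho_\delta$ and $\rho_\infty$ by

$$H(\rho_\delta)=\frac{(\delta-2)^2}{\delta(\delta-1)},\qquad H(\rho_\infty)=1.$$

Then $\rho_\delta$ decreases from $\rho_3=0.958\ldots$ to $\rho_\infty=0.7617\ldots$ as $\delta$ grows.

## 3. DETECTION PERFORMANCE

**THEOREM 1.** *Fix $\delta\ge3$, $k\ge1$ and $0<\rho<\rho_\delta$. There is a constant $C=C(\delta,\rho)$ with the following property. Let $n\to\infty$, and let $G=G_n$ be any $\delta$-regular graphs with*

$$\lambda(G)\le\rho\delta,\qquad g\ge C\ln\ln n,\qquad N\ge n(\ln n)^C. \tag{1}$$

*(1) Given $k$ observations with $o(n)$ errors each, the detector of Section 5 runs in time $n(\ln n)^{O(1)}$ and satisfies*

$$\liminf_{n\to\infty}\ \min_s P_{\rm c}(s)\ge\phi_k(\delta).$$

*(2) Even with error-free observations, every detector satisfies*

$$\limsup_{n\to\infty}\ \frac1N\sum_sP_{\rm c}(s)\le\phi_k(\delta).$$

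**Remark:** The optimal detection probability thus tends to $\phi_k(\delta)$, both for a uniform source and in the minimax sense. The main finding of [1], that two observations give reliable detection at large degree, holds on all these graphs.

**COROLLARY 1.** *Theorem 1 applies to the Ramanujan graphs of Lubotzky, Phillips and Sarnak [13] of any fixed degree, for all $n\to\infty$ with $n\le N/(\ln N)^C$.*

Indeed, their girth is of order $\ln N$, and $H(2\sqrt q/\delta)=(\gamma/\delta)\ln q>\gamma^2/(\delta q)$.

## 4. IMPOSSIBILITY RESULTS

**THEOREM 2.** *In each part below, let $\delta$ be sufficiently large, depending on $\rho$ where it appears. For all large $n$ there are a $\delta$-regular graph with $N\ge n^2$ and a node set $S$ with the stated properties. The source is uniform on $S$, and $c>0$ does not depend on $n$ or $k$.*

*(1) Let $\rho_\infty<\rho<1$. One can have $\lambda(G)\le\rho\delta$, $g\ge c\ln n$ and $|S|\ge n^c$. An adversary making at most $n^{1-c}$ errors per observation then keeps the success probability of every detector at most $(k+1)n^{-c}$.*

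*(2) One can have $\lambda(G)\le6\sqrt\delta$ and $g\ge\ln\ln n/(3\ln\delta)$. An adversary making $o(n)$ errors then drives the success probability of every detector to zero, for every fixed $k$.*

*(3) There is an absolute constant $\rho_1<1$ such that, for $\rho_1<\rho<1$, part (1) holds with no errors at all.*

**Remark:** Since $\rho_\delta>\rho_\infty$ for every $\delta$, the guarantee of Theorem 1(1) holds in all degrees if and only if $\rho\le\rho_\infty$. Theorem 2 concerns guarantees that hold from every source, because $S$ is a small part of the network. For error-free observations we show only that the corresponding threshold lies in $[\rho_\infty,\rho_1]$.

## 5. ALGORITHM

Set

$$\Lambda=\ln n,\quad K=\Lambda^{12},\quad L=\frac{\ln K}{\gamma},\quad D=\lceil8qL\rceil,\quad R=10D,\quad J=\lfloor\log_Kn\rfloor-3.$$

Here $L$, $D$ and $R$ are $O(\ln\Lambda)$, and $J\le\Lambda$. We take $C$ large enough that $g>4R+2$, so every ball of radius $2R$ is a tree.

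The detector places a token on each reported node. It then moves the tokens back along their lines of infection, one scale at a time.

**Algorithm 1 (Token Retraction, for one observation).** Put one token on each reported node. For each stage $j=2,\dots,J$, do the following simultaneously for all occupied nodes $y$, using the token positions at the start of the stage.

1. Consider the tree $B(y,R)$ and the tokens in it. Call an oriented edge $(v,v')$ *open* if deleting it leaves fewer than $K^j$ tokens on the side of $v$ and at least $K^j$ on the side of $v'$.
2. Start at $y$ and follow open edges as far as possible. Move the tokens of $y$ to the node reached.

At most one open edge leaves any node, and the reverse of an open edge is not open. Step 2 is therefore well defined.

**Algorithm 2 (Detection).**

1. Run Algorithm 1 on each observation.
2. Find an occupied node $u$ such that $B(u,R)$ holds more than $n/2$ tokens of the first observation. Let $U=B(u,2R)$.
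3. For each oriented edge $(v,v')$ of $U$, let $w_i(v,v')$ count the tokens of observation $i$ that lie in $U$ on the side of $v'$.
4. Output a node $v\in U$ such that

$$\prod_{i=1}^kw_i(v,v')<\prod_{i=1}^kw_i(v',v)\quad\text{for all neighbors }v'\in U\text{ of }v. \tag{2}$$

If step 2 or step 4 fails, the output is arbitrary.

Condition (2) is the union rumor center condition of [1], with token counts in place of subtree sizes. At most one node satisfies it. To see this, suppose $v\ne z$ both do, and let $v'$ and $z'$ be their neighbors on the path joining them. Then $w_i(v',v)\le w_i(z,z')$ and $w_i(z',z)\le w_i(v,v')$, so the two strict inequalities contradict each other.

Each ball has $\Lambda^{O(1)}$ nodes, and each observation has at most $2n$ tokens. This gives the stated running time.

## 6. PROOFS

### 6.1 Lemmas

**LEMMA 1.** *Let $0<\rho<\rho_\delta$. There are $\eta>\gamma/q$, $\theta\in(0,1)$ and $C_0$, depending only on $\delta$ and $\rho$, with the following property. Suppose $\lambda(G)\le\rho\delta$, and let $Y_\ell$ be the endpoint of a non-backtracking random walk of length $\ell\ge1$ with a prescribed first edge. Then, for every node set $F$,*

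$$\mathbf P(Y_\ell\in F)\le C_0\,\ell\,\big(|F|(e^{-\eta\ell}+1/N)\big)^\theta .$$

We realize the spreading on the universal cover. Let $T$ be the $\delta$-regular tree with root $o$, and let $\pi:T\to G$ be a covering map with $\pi(o)=s$. Give the edges of $T$ independent rate-one exponential delays. The nodes of $T$ are called *particles*, and the *birth time* $b(x)$ is the total delay from $o$ to $x$.

The root is *real*. Any other particle is real if its parent is real and no real particle with the same image was born earlier. The images of the real particles, with their birth times, form the spreading on $G$.

Put

$$t=\frac{\ln(n\Lambda)}{\gamma},\qquad t_j=\frac{\ln n}{\gamma}-jL .$$

Then $t\le t_0+L$ and $L\le t_{J+2}<2L$.

For $1\le j\le J+2$, a *level-$j$ family* is the subtree rooted at a particle born after $t_j$ whose parent is born by $t_j$. Families of the same level are disjoint. Let $B_j$ be their number.

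At any time, the unborn particles with born parents form a Markov branching process, in which each individual is replaced at rate one by $q$ individuals. Started from one individual, its size at time $\tau$ has mean $e^{\gamma\tau}$ and second moment $O(e^{2\gamma\tau})$. In particular,

$$\mathbf E B_j=\delta e^{\gamma t_j}=\delta nK^{-j}. \tag{3}$$

For a particle $x$ with $b(x)>t_1$, let $a_j(x)$ be the root of its level-$j$ family, and let $a_0(x)=x$. A particle $x$ born by time $t$ is *regular* if the following four conditions hold.

- **(R1)** $b(x)>t_1$.
- **(R2)** Any $D$ consecutive delays on the path from $o$ to $x$ sum to more than $L$.
- **(R3)** For $1\le j\le J+2$, the level-$j$ family of $x$ has at most $K^{j+1/3}$ members born by time $t$.
- **(R4)** Let $y$ be $x$ or an ancestor of $x$, and let $z$ be any particle with $b(z)\le b(y)+2L$ and $d_G(\pi y,\pi z)\le2R+1$. Then $d_T(y,z)=d_G(\pi y,\pi z)$.

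By (R4), regular particles are real. By (R2), a time interval of length $L$ contains at most $D$ of the birth times on the path to $x$. Hence, for $2\le j\le J$,

$$d_T\big(a_{j-2}(x),a_{j+2}(x)\big)\le5D,\qquad d_T\big(o,a_{J-1}(x)\big)\le5D. \tag{4}$$

**LEMMA 2.** *If (1) holds with $C$ large enough, the expected number of irregular particles born by time $t$ is $O(n/\Lambda)$, uniformly in $G$ and $s$.*

The next two lemmas are used for Theorem 2.

**LEMMA 3.** *Let $X$ be a finite graph with maximum degree at most $\delta$ and girth at least $g$. Then $X$ is an induced subgraph of arbitrarily large $\delta$-regular graphs $G$ with girth at least $g$ and*

$$\lambda(G)\le\max\{\Vert X\Vert,\,2\sqrt\delta+1\}+\sqrt\delta+1 .$$

In our applications this bound is less than $\delta$, so $G$ is connected.

**LEMMA 4.** *Fix $\alpha\in(1/2,1)$, and put $\mu=\alpha/(1-\alpha)$. For all large $\delta$, and all $g\ge3$ and $h\ge1$, there is a graph of girth at least $g$ with layers $0,\dots,h$, and with edges only between consecutive layers, such that:*

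*(1) layer $j$ has at most $4\delta^{g+2}\mu^j$ nodes;*

*(2) all nodes outside layer $h$ have degree $\delta$, and each node of a layer $j\ge1$ has $(1-\alpha)\delta+O(1)$ edges to layer $j-1$;*

*(3) its norm is at most $2\sqrt{\alpha(1-\alpha)}\,\delta+O(1)$.*

*The $O(1)$ terms depend only on $\alpha$.*

### 6.2 Theorem 1

**a. Theorem 1(1)**

We first analyze Algorithm 1 on one observation. All estimates are uniform in the source and the adversary.

The number of particles born by time $\tau$, divided by $e^{\gamma\tau}$, converges almost surely to a positive limit. Since $e^{\gamma t}=n\Lambda$, Lemma 2 gives the following with probability $1-o(1)$: the $n$th real particle is born at a time $\sigma\le t$, and only $o(n)$ particles born by time $t$ are irregular.

Consequently, the snapshot consists of the images of all but $o(n)$ of the particles born by time $\sigma$. Also $\sigma\to\infty$ in probability. The fractions of the snapshot infected through the $\delta$ neighbors of $s$ therefore converge in law to the Dirichlet vector of Section 2.2.

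Call a token *genuine* if it starts on a node of the snapshot whose real particle $x$ is regular. We identify such a token with $x$. There are $n-o(n)$ genuine tokens.

Before stage 2, all genuine tokens are *on track*. Such a token remains on track after stage $j$ if it sits at $\pi(y)$ for some $y$ on the path from $a_{j-1}(x)$ to $a_{j+1}(x)$. Thus, at the start of stage $j$, each on-track token has a position $y\in T$ between $a_{j-2}(x)$ and $a_j(x)$.

Fix a stage $j$ and put $M=K^j$. We bound the number of tokens that go off track during this stage.

*Step 1: thin families.* Call a level-$i$ family *thin* if fewer than $K^{i-1/3}$ of its members are on-track tokens at the start of the stage. The number of on-track tokens in thin families of level $j+1$ or $j+2$ is at most

$$B_{j+1}K^{j+2/3}+B_{j+2}K^{j+5/3}. \tag{5}$$

We count all of these as lost.

*Step 2: the other tokens move toward the source.* Let $x$ be any other on-track token, with position $y$, and put $a=a_{j+1}(x)$. Identify $B(\pi y,R)$ with the ball of radius $R$ around $y$ in $T$. By (4), this ball contains the positions of all on-track tokens in the level-$(j+2)$ family of $x$.

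At least $K^{j+2/3}\ge M$ of these tokens lie in the subtree of $a$. By (R3), at least $K^{j+5/3}-K^{j+4/3}\ge M$ of them belong to other level-$(j+1)$ families, and so lie outside the subtree of $a$.

Take any edge whose lower endpoint is in the subtree of $a$. Its upper side holds at least $M$ tokens, so it is not open downward. The edge from $a$ to its parent is not open upward, because its lower side also holds at least $M$ tokens. Hence $x$ moves only along its own ancestral line, and stops at or before $a$. This holds wherever the remaining tokens are.

*Step 3: few tokens stop too early.* The token $x$ can now go off track only by stopping strictly below $a_{j-1}(x)$. In that case call it *blocked*. The upward edge at its stopping point is not open, although the upper side of that edge holds at least $M$ tokens. So the lower side holds at least $M$ tokens too. Therefore the set

$$W_x=\pi\big(\{z\text{ in the subtree of }a_{j-1}(x):\ d_T(y,z)\le R\}\big)$$

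holds at least $M$ tokens.

We claim that $W_x\cap W_{x'}=\emptyset$ whenever $x$ and $x'$ are blocked tokens in different level-$(j-1)$ families. Let $y$ and $y'$ be their positions, and let $z$ be the parent of $y'$. We have $b(y)>t_{j-1}$. We also have $b(z)\le t_{j-2}+L$, where the extra $L$ is needed only for $j=2$. Thus $b(z)\le b(y)+2L$.

Suppose the two sets share a node. Then $d_G(\pi y,\pi z)\le2R+1$, and (R4) gives $d_T(y,y')\le2R+2$. The two lifts of the shared node are then within distance $4R+2<g$ of each other, so they coincide. This is impossible, since they lie in disjoint subtrees. The claim follows.

There are at most $2n$ tokens, so at most $2n/M$ families of level $j-1$ contain a blocked token. By (R3), the number of blocked tokens is at most

$$(2n/M)\,K^{j-2/3}=2nK^{-2/3}. \tag{6}$$

*Step 4: summing the losses.* Neither (5) nor (6) depends on the number of tokens lost earlier, so errors are not amplified from one stage to the next. By (3), the sum of these bounds over all stages has expectation $O(\Lambda nK^{-1/3})=o(n)$.

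Hence $n-o(n)$ tokens finish on track with probability $1-o(1)$. By (4), each of them finishes in $B(s,5D)\setminus\{s\}$. It lies in the branch at $s$ through which its starting node was infected.

Now apply this to all $k$ observations. A node $u$ as in Algorithm 2 exists, since the position of any on-track token of the first observation qualifies. For any admissible $u$, the ball $B(u,R)$ contains an on-track token. Thus $d_G(u,s)\le R+5D$, and $U\supseteq B(s,5D)$.

It follows that the vectors $(w_i(s,s')/n)_{s'\sim s}$ converge in law to $k$ independent Dirichlet vectors, and that $w_i(s',s)=n-w_i(s,s')+o(n)$. In the limit, ties in (2) have probability zero. The $\delta$ events on which (2) fails at a given neighbor of $s$ are disjoint, as in [1, Lemma 1]. So $s$ satisfies (2) with probability tending to $\phi_k(\delta)$, and in that case it is the output. ∎

**b. Theorem 1(2)**

Fix $n_0$. On any graph, a snapshot of size $n\ge n_0$ arises from the snapshot of size $n_0$ through a Markov kernel that does not depend on the source. This is the observation behind [1, Proposition 1]. The optimal success probability at size $n$ is therefore at most that at size $n_0$.

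Once $g>2n_0+1$, the ball $B(s,n_0)$ is a tree. The laws and likelihoods of the size-$n_0$ snapshots are then those of the regular tree. Under the uniform prior, the optimum at size $n_0$ equals the ML success probability on the tree. Letting $n_0\to\infty$ completes the proof. ∎

### 6.3 Theorem 2

All three parts use the same principle. Suppose that, from every $s\in S$, an observation agrees with probability at least $1-\zeta$ with a random set whose law does not depend on $s$. Then every detector succeeds with probability at most

$$1/|S|+k\zeta. \tag{7}$$

We also use two bounds on a sum $\Gamma_\ell$ of $\ell$ independent rate-one exponentials:

$$\mathbf P(\Gamma_\ell\le\tau)\le\tau^\ell/\ell!,\qquad \mathbf P(\Gamma_\ell>\tau)\le2^\ell e^{-\tau/2}. \tag{8}$$

Summing the first bound over walks shows that, on any graph with adjacency matrix $A$, a node $u$ is infected by time $\tau$ with probability at most $e^{\tau A}(s,u)$.

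For parts (1) and (2), we start from a *slow graph*. We subdivide one of its edges by a new node $r$, and hang $\gamma$ complete $q$-ary trees of depth $n$ from $r$. This raises the norm by at most $2\sqrt\delta$, and it can only delay infections in the slow graph. We then apply Lemma 3. Every node that receives new edges will be at distance at least $n$ from $S$, so the completion does not affect the snapshots.

Let $A^\circ$ consist of $r$ and the first $n-1$ nodes infected in the hanging trees. Its law does not depend on the source. After $r$ is infected, the time needed to infect $A^\circ$ is a sum of independent exponentials of rates $\gamma,2\gamma,\dots,(n-1)\gamma$. This sum has the law of the maximum of $n-1$ independent exponentials of rate $\gamma$. Therefore

$$\mathbf P\big(\text{this time exceeds }(\ln n)/\gamma+\tau\big)\le e^{-\gamma\tau}. \tag{9}$$

The adversary reports $A^\circ$ whenever its budget allows, and otherwise changes nothing. The number of errors required is twice the number of slow nodes in the snapshot.

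**a. Theorem 2(1)**

Choose $\alpha$ with $\rho_\infty<2\sqrt{\alpha(1-\alpha)}<\rho$. Then

$$(2\alpha-1)\ln\mu=H\big(2\sqrt{\alpha(1-\alpha)}\big)<1.$$

Choose $v$ with $2\alpha-1<v<1/\ln\mu$. Put $f(z)=\alpha z+(1-\alpha)/z$. Since $f(1)=1$ and $f'(1)<v$, there are $z>1$ and $\kappa<1$ such that

$$v\ln\mu<\kappa,\qquad f(z)-v\ln z<\kappa.$$

For large $\delta$ we can write $\kappa\delta=(1-4\varepsilon)\gamma$ with $\varepsilon>0$.

The slow graph is that of Lemma 4, with $h=2n$ and $g=\lfloor c_1\ln n\rfloor$ for a small constant $c_1$. Let $r$ subdivide an edge at layer 0, and let $S$ be the set of slow nodes within distance $g/3$ of $r$. Then $|S|\ge q^{g/3-2}$. Lemmas 3 and 4 give $\lambda(G)\le\rho\delta$ for large $\delta$.

Let $\psi$ equal $z^j+z^{-j}$ on layer $j$. On the slow graph, $A\psi\le(\delta f(z)+O(1))\psi$. At layer 0 this uses $(z+1/z)/2\le f(z)$. So, from a source in $S$, the expected number of nodes infected by time $\tau$ in layers beyond $v\delta\tau$ is at most

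$$2z^{g}z^{-v\delta\tau}e^{(\delta f(z)+O(1))\tau}\le2z^ge^{\kappa\delta\tau}.$$

The earlier layers contain only $O(\delta^{g+2}e^{\kappa\delta\tau})$ nodes in total.

Take $\tau=(1+2\varepsilon)(\ln n)/\gamma$. If $c_1$ is small, the expected number of slow nodes infected by time $\tau$ is at most $n^{1-\varepsilon}$. By (8), the node $r$ is infected by time $\varepsilon(\ln n)/\gamma$, except with polynomially small probability. By (9), the snapshot is then complete by time $\tau$, except with probability $n^{-\varepsilon}$.

Markov's inequality now shows that, for small $c$, the adversary can report $A^\circ$ with probability at least $1-n^{-c}$. Apply (7). ∎

**Remark:** On the same event, $r$ has a larger rumor centrality than $s$ in the true transmission tree, because each edge between them has more than $n/2$ nodes beyond it. So on these graphs the union rumor center fails even without errors, and even when it is given the true transmission trees.

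**b. Theorem 2(2)**

Let $g=\lfloor\ln\ln n/(2\ln\delta)\rfloor$ and $\omega=(\ln n)^{1/4}$. Consider the standard Cayley graph of the free product of $\mathbb Z_g$ with $\delta-2$ copies of $\mathbb Z_2$. Each node lies on one $g$-cycle and has $\delta-2$ further edges, all of them bridges. The norm is at most $2+2\sqrt\delta$.

The slow graph is a ball of radius $2n$ in this graph. Let $r$ subdivide an edge at its center, and let $S$ be the set of slow nodes within distance $\omega$ of $r$. Lemma 3 gives $\lambda(G)\le6\sqrt\delta$ for large $\delta$.

Among the $q^g$ non-backtracking continuations of any path by $g$ steps, at least one runs around a cycle. So there are $O(\nu^\ell)$ self-avoiding paths of length $\ell$ from a given node, where

$$\nu=q(1-q^{-g})^{1/g}\le q-q^{1-g}/g .$$

The expected number of slow nodes infected by time $\tau$ is therefore

$$O\Big(\sum_\ell\nu^\ell\,\mathbf P(\mathrm{Poisson}(\tau)\ge\ell)\Big)=O\big(e^{(\nu-1)\tau}\big).$$

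Take $\tau=(\ln n)/\gamma+3\omega$. Since $q^{-g}\ge(\ln n)^{-1/2}$, this expectation is $o(n)$.

With probability $1-o(1)$, the node $r$ is infected by time $2\omega$. By (9), the snapshot is then complete by time $\tau$ with probability $1-o(1)$. Since $|S|\to\infty$, (7) finishes the proof. ∎

**c. Theorem 2(3)**

Take $\ln\mu=10^{-3}$ and $\rho_1=2\sqrt{\alpha(1-\alpha)}$. Use Lemma 4 with $h=\lfloor\ln n/(8\delta)\rfloor$ and $g=\lfloor c_1h\rfloor$, where $c_1$ is small. Let $r$ subdivide an edge at layer 0, and define $S$ as in part (1). Call $r$ and the nodes of the layered graph *inner* nodes.

Let $W$ be a Ramanujan graph from [13] whose degree lies in $[\delta/4,\delta/2]$ and whose size is within a constant factor of $e^{h/950}$. If $c_1$ is small, $W$ has girth at least $g$. It also has enough nodes at mutual distance at least $g$ to supply every missing edge of $r$ and of layer $h$. Add these edges, using each such node of $W$ at most once, and then apply Lemma 3. The result has girth at least $g$ and $\lambda(G)\le\rho_1\delta+O(\sqrt\delta)$.

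Fix $s\in S$. Each of the following events fails with probability $e^{-\Omega(h)}$.

*(i) All of $W$ is infected by time $h/(10\delta)$.* By (8), $W$ is reached through $r$ by time $h/(50\delta)$. By the eigenvalue bound for $W$, a set of $i$ nodes has at least $(\delta/16)\min\{i,|W|-i\}$ boundary edges in $W$. The remaining time is thus dominated by the sum of two maxima of $|W|$ exponentials of rate $\delta/16$. It is at most $64\ln|W|/\delta\le0.08\,h/\delta$, except with probability $2/|W|$.

*(ii) No path from $s$ of length at least $h/2$ has total delay at most $h/(10\delta)$.* By (8), the failure probability is at most $(e/5)^{h/2}$.

*(iii) All inner nodes are infected by time $7h$.* There are at most $e^h$ inner nodes, each within distance $h+2$ of $W$. Apply (i) and (8).

*(iv) Fewer than $n$ nodes are infected by time $7h$.* Their expected number is at most $e^{7\delta h}\le n^{7/8}$.

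Assume that all four events occur, and consider the fastest path from $s$ to a node that is not inner. It first leaves the inner nodes by entering $W$, either from $r$ or from layer $h$. Events (i) and (ii) exclude the second possibility. So every such path passes through $r$, and the other nodes are infected in order of their passage time from $r$.

By (iii) and (iv), the snapshot consists of all inner nodes together with the first of the other nodes in that order. The law of this set does not depend on $s$. Apply (7). ∎

## 7. CONCLUSION

The optimal detection probability of the regular tree carries over to every regular graph satisfying (1). It is attained efficiently, and it survives a vanishing fraction of adversarial errors. For robust detection from every source, the eigenvalue constant $\rho_\infty$ and the order of the girth cannot be improved at large degree.

Several questions remain. We have not found the exact threshold for error-free observations, for a fixed small degree, or for a source that is uniform on the whole network. Irregular networks and snapshots of linear size are not covered. The constants in our detector were chosen to simplify the proof, and are too large for practical use.

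## APPENDIX

### Proof of Lemma 1

The function $H$ is convex. Indeed, writing $\rho=1/\cosh z$ gives $H=2z\tanh z$ and

$$dH/d\rho=-2(\cosh z+z/\sinh z).$$

The bracket increases with $z$, because $\sinh z\cosh z\ge z$.

Choose $\rho'\in(\rho,\rho_\delta)$ and $H_0$ with $\gamma^2/(\delta q)<H_0<H(\rho')$. The decreasing affine function $\mathcal L(r)=H_0+H'(\rho')(r-\rho')$ lies strictly below $H$. For $u\in[0,1]$, put

$$\Phi_\theta(u)=1-u^{1-\theta}(1-u)^\theta-u^\theta(1-u)^{1-\theta},\qquad r(u)=2\sqrt{u(1-u)}.$$

By concavity in $\theta$, the continuous functions $\Phi_\theta/\theta$ increase pointwise to $H(r(u))$ as $\theta\downarrow0$, where $H(0)=\infty$. By compactness, there is $\theta\in(0,1/2)$ such that

$$\Phi_\theta(u)\ge\theta\,\mathcal L(r(u))\quad\text{for all }u\in[0,1]. \tag{10}$$

Put $p=1/(1-\theta)$. Let $f$ be the law at time $\tau>0$ of the rate-one continuous-time simple random walk on $G$, and let $Z=\sum_xf(x)^p$. Choose a random edge $xy$ with probability $(f(x)^p+f(y)^p)/(\delta Z)$, and set $u=f(x)^p/(f(x)^p+f(y)^p)$. Differentiating in $\tau$ gives

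$$-\frac{Z'}{Z}=\frac{p}{\delta Z}\sum_{xy\in E}\big(f(x)-f(y)\big)\big(f(x)^{p-1}-f(y)^{p-1}\big)=p\,\mathbf E\,\Phi_\theta(u).$$

Apply the eigenvalue bound to $f^{p/2}$. Since $\sum_xf(x)^{p/2}\le N^{1-p/2}$, we obtain

$$\mathbf E\,r(u)=\frac{\langle f^{p/2},Af^{p/2}\rangle}{\delta Z}\le\rho+\frac{N^{1-p}}{Z}.$$

While $Z\ge N^{1-p}/(\rho'-\rho)$, inequality (10) therefore yields $-Z'/Z\ge(p-1)H_0$. As $Z$ is nonincreasing,

$$Z\le\max\big\{e^{-(p-1)H_0\tau},\ N^{1-p}/(\rho'-\rho)\big\}.$$

By Hölder's inequality,

$$f(F)\le|F|^\theta Z^{1/p}=O\Big(\big(|F|(e^{-H_0\tau}+1/N)\big)^\theta\Big). \tag{11}$$

Choose $\eta$ with $\gamma/q<\eta<H_0\delta/\gamma$. The lift of the walk to $T$ has speed $\gamma/\delta$. With probability bounded below uniformly in $\ell$, it first reaches depth $\ell$ during $[\eta\ell/H_0,\,2\delta\ell/\gamma]$ and then stays there for one time unit. So at some deterministic time $\tau\ge\eta\ell/H_0$, its depth is $\ell$ with probability $\Omega(1/\ell)$.

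Given this depth, its position is uniform on the sphere, and it projects to the endpoint of a non-backtracking walk. Prescribing the first edge costs a further factor $\delta$. The lemma now follows from (11). ∎

### Proof of Lemma 2

The expected number of particles violating (R1) is $O(e^{\gamma t_1})=O(n/K)$.

For (R3), condition on the process at time $t_j$. The size of each level-$j$ family at time $t$ has second moment $O(\Lambda^2K^{2j})$. By (3), the expected number of particles in level-$j$ families larger than $K^{j+1/3}$ is $O(n\Lambda^2K^{-1/3})$. Summing over $j$ gives $O(n/\Lambda)$.

For (R2) and (R4), we change measure. Under $\mathbf Q_m$, choose a uniform descending path $o=\xi_0,\dots,\xi_m$, called the spine. Its delays are independent exponentials of rate $q$, and all other delays keep rate one. The original law has density $q^{-m}e^{\gamma b(\xi_m)}$ with respect to this one. So the expected number of depth-$m$ particles that are born by time $t$ and violate (R2) or (R4) is at most

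$$2n\Lambda\;\mathbf Q_m\big(b(\xi_m)\le t,\ \xi_m\text{ violates (R2) or (R4)}\big).$$

For $m>2qt$, the probability is at most $e^{-\Omega(m)}$, and these terms are negligible. It remains to bound the probability by $O(\Lambda^{-3})$ for $m\le2qt=O(\Lambda)$.

Condition (R2) fails with probability at most $m(qL)^D/D!\le me^{-D}\le mK^{-8}$.

For (R4), choose $\beta\in(1/q,\eta/\gamma)$, and put $\ell_0=\lceil C_1\ln\Lambda\rceil$ with $C_1$ large. Except with probability $O(\Lambda^2e^{-\Omega(\ell_0)})$, any $\ell$ consecutive spine delays sum to at most $\beta\max\{\ell,\ell_0\}$. Assume that this holds and that $b(\xi_m)\le t$. Both assumptions involve only the spine delays.

Suppose that $y=\xi_i$ and $z$ violate (R4), and let $\xi_{i-\ell}$ be their last common ancestor. Then $\pi y$ and $\pi z$ are joined by two different non-backtracking paths. Hence $d_T(y,z)\ge g-2R-1$.

*Case $\ell<\ell_0$.* Put $\tau=\beta\ell_0+2L$ and $d=\lceil8\delta q\tau\rceil$. If $C$ is large in terms of $C_1$, then $d\le g-2R-1-\ell_0$. So some particle $d$ generations below a spine particle is born within time $\tau$ of it. Every delay has rate at most $q$, so this has probability at most

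$$(m+1)\,\delta^d\,(q\tau)^d/d!\le(m+1)e^{-d}=O(\Lambda^{-3}).$$

*Case $\ell\ge\ell_0$.* Fix $i$ and $\ell$. Consider $\xi_{i-\ell}$, together with the particles in its off-spine branches that are born by time $b(\xi_i)+2L$. Let $F$ be the $(2R+1)$-neighborhood of their images. A violation requires $\pi\xi_i\in F$.

Condition on the spine delays, on $\xi_0,\dots,\xi_{i-\ell+1}$, and on the delays in these off-spine branches. Then $F$ is fixed, while $\pi\xi_i$ is the endpoint of a non-backtracking walk of length $\ell$ with a prescribed first edge.

Given only the spine delays,

$$\mathbf E|F|=O\big(\delta^{2R+2}K^2e^{\gamma\min\{\beta\ell,t\}}\big)\le\Lambda^{O(1)}\min\{e^{\gamma\beta\ell},n\Lambda\}.$$

By Lemma 1 and Jensen's inequality, the probability that $\pi\xi_i\in F$ is at most

$$\Lambda^{O(1)}\big(e^{-(\eta-\gamma\beta)\ell_0}+n\Lambda/N\big)^\theta .$$

The exponent $O(1)$ does not depend on $C_1$ or $C$. Sum over the $O(\Lambda^2)$ pairs $(i,\ell)$. Choosing $C_1$ large, and then $C$ large, makes the total $O(\Lambda^{-3})$. ∎

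### Proof of Lemma 3

Take two disjoint copies of $X$, so that the total number of missing edges is even.

A large random $\delta$-regular graph has second eigenvalue at most $2\sqrt\delta+1$ with probability tending to one [14]. It has girth at least $g$ with probability bounded away from zero [15]. Hence there are arbitrarily large graphs $Y$ with both properties.

Delete from $Y$ a suitable number of edges at mutual distance at least $g$. Use each freed endpoint once to supply a missing edge of the copies of $X$. A new cycle must contain a path in $Y$ between two freed endpoints, and such a path has length at least $g-1$. So the girth is at least $g$.

The disjoint union of $Y$ and the copies of $X$ has second eigenvalue at most $\max\{\Vert X\Vert,\lambda(Y)\}$. We removed a matching, of norm at most 1, and added disjoint stars, of norm at most $\sqrt\delta$. Weyl's inequality gives the claim. ∎

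### Proof of Lemma 4

We first build a multigraph. Put $e_{-1}=0$ and $e_j=\delta\lceil\delta\mu^j\rceil$ for $j\ge0$. Give layer $j$ exactly $(e_{j-1}+e_j)/\delta$ nodes, each with $\delta$ half-edges. Designate $e_{j-1}$ of these half-edges as backward, spread as evenly as possible among the nodes. Match the forward half-edges of each layer $j<h$ with the backward half-edges of layer $j+1$.

Since $e_j/e_{j-1}=\mu(1+O(1/\delta))$, property (2) holds. Layer $j$ has at most $4\delta\mu^j$ nodes.

By [16] and a double cover, there is a $\delta$-regular bipartite graph $Y$ with girth at least $g$ and at most $\delta^{g+1}$ nodes. Both $Y$ and the multigraph are bipartite, so both have proper edge colorings with $\delta$ colors. On the product of their node sets, join $(x,y)$ to $(x',y')$ whenever $xx'$ and $yy'$ are edges of the same color.

This graph covers the multigraph, which gives (1) and (2). Its non-backtracking paths project to non-backtracking paths of $Y$, so its girth is at least $g$.

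Finally, let $\psi$ equal $\mu^{-j/2}$ on layer $j$. Then $A\psi\le(2\sqrt{\alpha(1-\alpha)}\,\delta+O(1))\psi$. At layer 0 this uses $\mu^{-1/2}\le2\sqrt{\alpha(1-\alpha)}$. Since $\psi$ is positive, (3) follows. ∎
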